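# Recovering Planted Subnetworks Associated with Survival: Fewer Samples and a Time–Sample Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen and Vandin proposed to search a network of $n$ genes for $k$ connected genes whose mutations maximize the log-rank statistic. Their main theorem states that, in their Planted Subnetwork Model, an algorithm running in time exponential in $k$ finds the planted genes from order $k^5\ln n$ patients.

We improve this result, for the same unnormalized statistic and with the constants of the model fixed. In the model as stated, $O(k\ln n)$ patients suffice for an exhaustive search. This order is optimal when the network has a node of degree at least $n^\alpha$ and $k\le n^{\alpha/2}$, for a constant $\alpha>0$.

The original analysis also uses a *gain condition* on all subsets of the planted genes. We show that this condition does not follow from the model, and that the original theorem fails without it. Under the gain condition, for every $1\le d\le k$, we recover the planted genes from $m=O(k^{4/3}d^{-1/3}\ln n)$ patients in time $O(mn^{d+1})$. In particular, $O(k^{4/3}\ln n)$ patients suffice in time $O(mn^2)$. For fixed $k$, $d\le k/8$ and $n\to\infty$, we prove a matching lower bound on the complete graph for detection by sums of functions of $d$ genes.

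## 1 Introduction

Different tumors disrupt the same pathway through different genes. A group of genes can therefore be strongly associated with survival although each member carries only a weak signal. Finding such a group requires enough patients to rule out chance associations, and an efficient way to search the candidate groups.

Hansen and Vandin [1] score a group by the log-rank statistic comparing the patients who have a mutation in the group with those who do not. They show that maximizing the normalized statistic is NP-hard, and they introduce NoMAS, an algorithm based on color-coding [2]. Their main guarantee [1, Theorem 4] concerns the unnormalized statistic in the Planted Subnetwork Model. In this model $k$ connected genes are associated with survival and all other genes mutate at random. The guarantee states that with $m\in\Omega(k^4(k+\varepsilon)\ln n)$ patients, NoMAS finds the planted genes with probability at least $1-n^{-\varepsilon}-\delta$. On a network with edge set $E$, the running time is $O(m|E|(4e)^k\ln(1/\delta))$.

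### 1.1 Our Contribution

We give three groups of results. Throughout, $\gamma$ is the constant measuring the strength of the planted signal.

First, we reduce the sample size from order $k^5\ln n$ to order $k\ln n$ with no added assumption, using exhaustive search (Theorem 1). No method does better on networks with a sufficiently large hub (Theorem 2).

Second, we give efficient algorithms. The proof sketch in [1] uses the property that every planted gene raises the score of every subset of the other planted genes by $\Omega(m/k)$. Under this *gain condition*, a new algorithm, SSC, needs $O(k^{4/3}d^{-1/3}\ln n)$ patients and time $O(mn^{d+1})$ (Theorem 3). Under the same condition, NoMAS itself needs only $O(k^2\ln n)$ patients (Theorem 6). Without the condition NoMAS can fail however large $m$ is (Proposition 1). A different algorithm still succeeds, in polynomial time for fixed $\gamma$, from $k^{O(\ln(1/\gamma))}\ln n$ patients (Theorem 4).

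Third, we prove lower bounds for detection by a restricted class of statistics, with $k$ fixed and $n\to\infty$ (Theorem 5). They match the trade-off of Theorem 3 for $d\le k/8$, and they match the order $\ln(1/\gamma)$ of the exponent in Theorem 4.

The table lists the upper bounds, up to factors depending on $\gamma,\varepsilon,\delta$.

| Method | Needs gain condition | Patients | Time |
|---|---|---|---|
| NoMAS, analysis of [1] | yes | $k^5\ln n$ | $(4e)^k\lvert E\rvert m$ |
| NoMAS, Theorem 6 | yes | $k^2\ln n$ | $(4e)^k\lvert E\rvert m$ |
| SSC, $d=1$ | yes | $k^{4/3}\ln n$ | $n^2m$ |
| SSC, $d=\lceil k/\ln n\rceil$ | yes | $k\ln^{4/3}n$ | $e^kn^2m$ |
| Exhaustive search, Theorem 1 | no | $k\ln n$ | $n^{O(k)}m$ |
| Closure, Theorem 4 | no | $k^{O(\ln(1/\gamma))}\ln n$ | $n^{O(\ln(1/\gamma))}m$ |

### 1.2 Related Work

The journal version of [1] is [3]. We know of no earlier improvement of its sample bound. The closest result is that of Sarto Basso, Hochbaum and Vandin [4, Proposition 3], whose greedy algorithm recovers a planted set from order $k^2\ln(n/\delta)$ samples. Their score has bounded weights and an overlap penalty, and they assume a gain condition in expectation. Their result is thus not formally comparable with ours, although Theorem 6 parallels it. The work of [5] gives guarantees for differentially mutated subnetworks under a generative model, and [6] studies the sample complexity of finding mutually exclusive pathways.

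Several of our tools come from other problems. Trading time for samples by enumerating small seeds was used for sparse PCA in [7]. The main new step here is to prove that a useful seed exists when the planted genes have arbitrary frequencies and dependencies. Theorem 2 uses a counting argument familiar from group testing [8], and Theorem 4 uses truncated inclusion–exclusion under limited independence, as in [9]. Theorem 5 uses the coordinate-degree framework of Hopkins [10] and Kunisky [11]. Bounds of that kind do not in general imply hardness for all efficient algorithms [12], and we claim no such implication.

## 2 Methods and Algorithms

Section 2.1 defines the model and bounds its sample complexity. Section 2.2 presents two algorithms, Section 2.3 analyzes them, and Section 2.4 revisits NoMAS. Complete proofs are in the Appendix.

### 2.1 Computational Problem

Let $G$ be a graph on $n$ genes, and let $2\le k<n$. Patients $1,\dots,m$ are ordered by increasing survival time, with $c_j=0$ if patient $j$ is censored and $c_j=1$ otherwise. The binary matrix $M$ has $M_{gj}=1$ when gene $g$ is mutated in patient $j$.

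For a gene set $S$, let $\Gamma(S)$ be the set of patients with a mutation in $S$. Write $\Gamma(g)$ for $\Gamma(\{g\})$ and $N_g=|\Gamma(g)|$. As shown in the appendix of [1], the unnormalized log-rank statistic is
$$w(S)=\sum_{j\in\Gamma(S)}w_j,\qquad w_j=c_j-\sum_{i\le j}\frac{c_i}{m-i+1}.$$

In the **Planted Subnetwork Model** with constant $\gamma>0$, there is a connected set $D$ of $k$ genes such that:

- (i) $w(D)\ge\gamma m$;
- (ii) $w(D)-w(D\setminus\{g\})\ge\gamma m/k$ for all $g\in D$;
- (iii) $w(\{g\})>0$ for all $g\in D$;
- (iv) each *background* gene $g\notin D$ is mutated in each patient with probability $p_g$, independently of everything else.

This is the model of [1], with $\gamma$ the smaller of its two constants. We regard the survival data and the rows of $D$ as fixed and arbitrary subject to (i)–(iii); if they are random, we condition on them. The rates $p_g$ are arbitrary and unknown. The task is to recover $D$.

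The **gain condition** is
$$w(S\cup\{g\})-w(S)\ge\gamma m/k\qquad\text{for all }S\subset D,\ g\in D\setminus S.\tag{G}$$
It implies (i)–(iii). We assume it only where stated.

Fix $\varepsilon>0$ and put $s=(3+\varepsilon)\ln n$.

**Theorem 1.** *In the Planted Subnetwork Model, let $m\ge4\gamma^{-2}ks$. With probability at least $1-n^{-\varepsilon}$, $D$ is the only set of $k$ genes satisfying (i) and (ii). It is then the unique maximizer, over sets $A$ of $k$ genes, of*
$$\min\Big\{w(A),\ k\min_{g\in A}\big(w(A)-w(A\setminus\{g\})\big)\Big\}.$$

**Theorem 2.** *Let $\gamma\le1/12$ and $m\ge4k$, and let $G$ have $\nu\ge1$ connected sets of $k$ genes. For every algorithm there is an instance of the model on $G$, satisfying (G), on which the algorithm returns $D$ with probability at most $e^{2m}/\nu$.*

If $G$ has a node of degree at least $n^\alpha$ and $k\le n^{\alpha/2}$, then $\nu\ge n^{\alpha(k-1)/2}$. For fixed $\alpha>0$ and $\gamma\le1/12$, the sample complexity on such graphs is therefore $\Theta(k\ln n)$, with or without (G).

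### 2.2 Algorithms

Let $\tau(y)=2\sqrt{ys}+s$. Call two sets of patients $X,Y$ *correlated* if
$$|X\cap Y|\ge\mu+\tau(\mu),\qquad\text{where }\mu=|X||Y|/m.$$

**Screen, Seed and Complete (SSC).** The algorithm has an integer parameter $1\le d\le k$.

1. *Screen.* Let $F$ be the set of genes $g$ such that $w(\{g\})\ge\tau(N_g)$, or $\Gamma(g)$ is correlated with $\Gamma(h)$ for some gene $h\ne g$.
2. *Seed.* For every set $T$ of at most $d$ genes, including $T=\emptyset$, let $F_T$ consist of $F$ and all genes $g$ for which $\Gamma(g)$ is correlated with $\Gamma(T)$.
3. *Complete.* Whenever $|F_T|\le k$, form a candidate by adding to $F_T$ the $k-|F_T|$ genes $g\notin F_T$ with the largest values of $w(F_T\cup\{g\})$.

SSC returns a candidate of largest score. Screening takes time $O(mn^2)$ and each seed takes time $O(mn)$, so the total is $O(mn^{d+1})$. The algorithm does not use $\gamma$, the rates $p_g$, or the graph.

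**Closure.** The second algorithm is for instances that may violate (G), and it takes $\gamma$ as input. For a function $f$ on patients put
$$\langle f\rangle=\sum_j|w_j|f_j\Big/\sum_j|w_j|.$$
Let $x_g$ be row $g$ of $M$, let $r_g=\langle x_g\rangle$, and let $\sigma_j$ be the sign of $w_j$. With products taken pointwise, put $x_T=\prod_{g\in T}x_g$ and $\bar x_S=\prod_{g\in S}(1-x_g)$. Define
$$t=\lceil e^2(1+\ln(4/\gamma))\rceil,\qquad K=(k+1)^t,\qquad\eta=\frac{\gamma}{16Ktk}.$$

Start from $S=\emptyset$. Add a gene $g\notin S$ to $S$ whenever some set $T\not\ni g$ with $|T|\le t$ satisfies
$$|\langle(x_g-r_g)x_T\rangle|>\eta\qquad\text{or}\qquad|\langle(x_g-r_g)\,\sigma\,\bar x_S\,x_T\rangle|>\eta.$$
Return $S$ when $|S|=k$ or no gene can be added. The running time is $O(ktmn^{t+1})$.

### 2.3 Analysis of SSC and Closure

**Theorem 3.** *There is a constant $C_\gamma$, depending only on $\gamma$, with the following property. In the Planted Subnetwork Model with (G), let $1\le d\le k$ and*
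$$m\ge C_\gamma\,k^{4/3}d^{-1/3}s.$$
*With probability at least $1-n^{-\varepsilon}$, $D$ is the unique highest-scoring set of at most $k$ genes, and SSC returns $D$.*

To see where the exponent comes from, take $d=1$ and suppose that all planted genes have frequency $p$. Their individual scores reveal them once $m\gtrsim pk^2s$. If $p\gg1/k$, they must also co-occur more often than by chance, since a constant fraction of the patients has no planted mutation. This is visible once $m\gtrsim s/p^2$. The two thresholds meet at $p=k^{-2/3}$.

**Theorem 4.** *In the Planted Subnetwork Model, without assuming (G), let*
$$m\ge(k+t)s/(\gamma\eta)^2=k^{O(\ln(1/\gamma))}s.$$
*Then Closure returns $D$ with probability at least $1-n^{-\varepsilon}$.*

Say that a statistic has *degree at most $d$* if it is a sum of real functions, each depending arbitrarily on the survival data and on at most $d$ rows of $M$. For example, each individual test in the first two steps of SSC has degree at most $d+1$.

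**Theorem 5.** *Fix $k$ and $d\ge1$. Let $G$ be complete, $n\to\infty$ and $m=m(n)\to\infty$. In each case below there are survival data, a rate $p$, and a distribution $\mathbb P$ of $(D,M)$ with the following properties. The set $D$ is uniformly random, (iv) holds with all $p_g=p$, and the listed conditions hold with probability $1-o(1)$. Yet every statistic $f$ of degree at most $d$ satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le O(n^{-1/4})\sqrt{\operatorname{Var}_{\mathbb Q}f},$$
*where under $\mathbb Q$ all entries of $M$ are independent Bernoulli$(p)$.*

*(a) $d\le k/8$ and $m\le\frac1{34}k^{4/3}d^{-1/3}\ln n$. The condition is (G), with $\gamma=1/15$.*

*(b) $d\le k$ and $m\le\frac14k^{b}d^{1-b}\ln n$, for an integer $2\le b\le k/2$. The conditions are (i)–(iii), with $\gamma=4^{-b}/8$.*

### 2.4 Analysis of NoMAS

Each iteration of NoMAS colors the genes independently and uniformly with $k$ colors and fills a table $W$. A nonempty entry $W(\mathcal T,u)$ is a set that contains $u$ and consists of one gene of each color in $\mathcal T$. The entries of size one are the single genes. For $|\mathcal T|\ge2$, the entry is a highest-scoring union $W(\mathcal Q,u)\cup W(\mathcal T\setminus\mathcal Q,v)$ of two nonempty entries, where $\mathcal Q\subset\mathcal T$ and $v$ is adjacent to $u$. The output is the best entry over all iterations.

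**Proposition 1.** *Let $n>k\ge4$, and let $m$ be sufficiently large in terms of $k$. On the complete graph there is an instance of the model with $\gamma=1/22$ in which $D$ is the unique highest-scoring set of at most $k$ genes, but an iteration of NoMAS finds $D$ with probability at most $k(1-1/k)^{n-k}$.*

For fixed $k$ this probability tends to zero as $n$ grows. Hence [1, Theorem 4] needs a hypothesis beyond (i)–(iv). With (G), the inequality used in its proof sketch, it holds with fewer patients.

**Theorem 6.** *In the Planted Subnetwork Model with (G), let $m\ge2\gamma^{-2}k^2s$. With $\lceil e^k\ln(1/\delta)\rceil$ iterations, NoMAS returns $D$ with probability at least $1-n^{-\varepsilon}-\delta$.*

## 3 Conclusion

A planted subnetwork of constant strength is identifiable from $O(k\ln n)$ patients. Under the gain condition, $O(k^{4/3}\ln n)$ patients suffice in time $O(mn^2)$, and larger seeds interpolate between the two bounds.

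Several questions remain. Our value of $C_\gamma$ is far too large to guide study design, and we have not tested the algorithms on data. As in [1, Theorem 4], our guarantees concern the unnormalized statistic. Finally, Theorem 5 covers only a restricted class of statistics, and a reduction from a standard average-case problem would be stronger evidence that the exponent $4/3$ is necessary for efficient recovery.

# Appendix

## A Proofs

### A.1 Preliminaries

**Lemma 1.** *We have $w_j\le1$, $\sum_jw_j=0$ and $\sum_jw_j^2\le m$. Under (i), $2\gamma m\le\sum_j|w_j|\le m$, and at least $\gamma^2m$ patients lie outside $\Gamma(D)$.*

*Proof.* The first bound is immediate. The weight vector equals $\sum_ic_iz_i$, where $z_i=e_i-\mathbf 1_{\{i,\dots,m\}}/(m-i+1)$. Each $z_i$ has coordinate sum zero and norm at most one. For $i<i'$, the vector $z_i$ is constant on the support of $z_{i'}$, so the two are orthogonal. This gives the next two claims.

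Under (i), the weights in $\Gamma(D)$ sum to at least $\gamma m$, and the others sum to at most $-\gamma m$. The remaining claims follow from this and Cauchy–Schwarz. ∎

In particular $\gamma\le1/2$.

**Lemma 2.** *Let $X$ contain each patient independently with the same probability $q$.*

*(a) $\Pr\big(\sum_{j\in X}w_j\ge\tau(|X|)\big)\le e^{-s}$.*

*(b) For a fixed set $Y$, the probability that $X$ and $Y$ are correlated is at most $e^{-s}$.*

*(c) For fixed $S\subseteq D$, $\theta\in[0,1]$ and real $z$,*
$$\Pr\Big(\sum_{j\in X\setminus\Gamma(S)}w_j\ge z\Big)\le\exp\big(-\theta z+\theta\max\{0,\theta m-w(S)\}\big).$$

*Proof.* We use $e^y\le1+y+y^2$, valid for all $y\le1$.

For (a) and (b), condition on $|X|=N$. By [13, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So if all $f_j\le1$, $y\ge\frac Nm\sum_jf_j^2$ and $\theta\in[0,1]$, then
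$$\mathbb E\exp\Big(\theta\sum_{j\in X}f_j\Big)\le\Big(\frac1m\sum_je^{\theta f_j}\Big)^N\le\exp\Big(\theta\frac Nm\sum_jf_j+\theta^2y\Big).$$
Apply Markov's inequality with $\theta=\sqrt{s/y}$ if $y\ge s$, and with $\theta=1$ otherwise. The sum exceeds its mean by $\tau(y)$ or more with probability at most $e^{-s}$. For (a) take $f_j=w_j$ and $y=N$. For (b) take $f=\mathbf 1_Y$ and $y=N|Y|/m$.

For (c), the logarithm of the moment generating function at $\theta$ is at most
$$q\sum_{j\notin\Gamma(S)}(e^{\theta w_j}-1)\le q\theta\big(\theta m-w(S)\big)$$
by Lemma 1. Apply Markov's inequality. ∎

Lemma 2 applies to $X=\Gamma(H)$ for every set $H$ of background genes.

We also use one union bound twice. Given $A\subseteq D$, at most $(k(n-k+1))^\ell\le(n^2/2)^\ell$ sets arise from $A$ by deleting $\ell$ genes and inserting at most $\ell$ background genes. Moreover,
$$\sum_{\ell\ge1}(n^2/2)^\ell e^{-\ell s}\le n^2e^{-s}=n^{-1-\varepsilon}.\tag{1}$$

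### A.2 Proof of Theorem 1

Let $A=S\cup H$ have $k$ genes, where $S\subset D$ and $H$ consists of $\ell\ge1$ background genes. By (1), it suffices to show that $A$ satisfies (i) and (ii) with probability at most $e^{-\ell s}$. We apply Lemma 2(c) with $\theta=\gamma/2$.

Suppose $w(S)\le\gamma m/2$. Condition (i) for $A$ requires $\sum_{j\in\Gamma(H)\setminus\Gamma(S)}w_j\ge\gamma m-w(S)$. This has probability at most $e^{-\gamma^2m/4}\le e^{-ks}$.

Suppose $w(S)>\gamma m/2$. Let $X$ be the set of patients in which exactly one gene of $H$ is mutated. Patients belong to $X$ independently and with equal probabilities. Summing (ii) for $A$ over the genes of $H$ gives $\sum_{j\in X\setminus\Gamma(S)}w_j\ge\ell\gamma m/k$. This has probability at most $e^{-\ell\gamma^2m/(2k)}\le e^{-\ell s}$. ∎

### A.3 Proof of Theorem 2

All our examples use the censoring pattern of the NP-hardness proof in [1]. The first $\lfloor m/4\rfloor$ patients, called *early*, are uncensored. The others, called *late*, are censored. Early weights lie in $[2/3,1]$ and late weights lie in $[-1/3,0]$. Let $B$ be the total early weight. The total late weight is $-B$, and $B\ge m/7$ for large $m$.

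Choose $D$ uniformly among the $\nu$ connected sets, and let every $p_g=1/k$. Put $a=\lfloor m/(4k)\rfloor\ge m/(8k)$. Partition the first $ak$ patients uniformly at random into blocks of size $a$ indexed by the genes of $D$. Mutate each gene of $D$ exactly in its block. Every gain is at least $2a/3\ge m/(12k)$, so (G) holds.

Given $D$, there are $(ak)!/(a!)^k\ge(k/e)^{ak}$ equally likely configurations of its rows. Let $\mathbb Q$ make all entries of $M$ independent Bernoulli$(1/k)$. Under $\mathbb Q$, each such configuration has probability at least $k^{-ak}(1-1/k)^{km}\ge k^{-ak}4^{-m}$. So the law of $M$ given $D$ has density at most $e^{ak}4^m\le e^{2m}$ with respect to $\mathbb Q$. The average success probability is therefore at most
$$\frac{e^{2m}}{\nu}\sum_D\mathbb Q(\text{the output is }D)\le\frac{e^{2m}}\nu.$$
Some choice of $D$ and of its rows has success probability at most this average. ∎

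### A.4 Proof of Theorem 3

Condition (G) gives $w(A)-w(S)\ge|A\setminus S|\gamma m/k$ whenever $S\subseteq A\subseteq D$.

**Lemma 3.** *Assume (G). Let $A\subseteq D$ have $a\ge1$ genes, and let $m\ge4\gamma^{-2}k^2s/a$. Except with probability $n^2e^{-s}$, every set $A'\ne A$ with $|A'|\le a$ and $A'\cap D\subseteq A$ satisfies $w(A')<w(A)$.*

*Proof.* Write $S=A'\cap D$, $H=A'\setminus D$ and $\ell=a-|S|$. Then $\ell\ge1$ and $|H|\le\ell$. If $w(A')\ge w(A)$, then $w(S\cup H)-w(S)\ge z$, where $z=\ell\gamma m/k$. For $\theta=a\gamma/(2k)$,
$$\theta m-w(S)\le(\ell-a/2)\gamma m/k\le z/2.$$
By Lemma 2(c), the event has probability at most $e^{-\theta z/2}\le e^{-\ell s}$. Now apply (1). ∎

The next lemma is deterministic. Let $F^*$ and $F_T^*$ be the sets that the first two steps of SSC compute from the rows of $D$ alone, with the same $s$.

**Lemma 4.** *Put $u=\gamma^2$, $L=2\cdot10^6/u^4$ and $C_\gamma=9L/u$. Under the hypotheses of Theorem 3, some $T\subseteq D$ with $|T|\le d$ has $|F_T^*|\ge k/4$.*

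*Proof.* Let $R=D\setminus F^*$. We may assume $|R|>3k/4$, since otherwise $T=\emptyset$ works. Put $N_0=um^2/(9k^2s)$. The hypothesis gives $m\ge C_\gamma ks$ and $dm^3\ge C_\gamma^3k^4s^3$. Hence
$$N_0\ge Lm/k\ge Ls,\qquad dN_0^2\ge Lms.\tag{2}$$

*Step 1: most genes of $R$ have intermediate frequency.* For $g\in R$ we have $\gamma m/k\le w(\{g\})<\tau(N_g)$. Since $s\le\gamma m/(3k)$, this gives $N_g>N_0$.

For distinct $g,h\in R$, put $N_{gh}=|\Gamma(g)\cap\Gamma(h)|$ and $\mu_{gh}=N_gN_h/m$. By the definition of $R$,
$$N_{gh}<\mu_{gh}+\tau(\mu_{gh}).\tag{3}$$

Put $N_1=6\sqrt{ms}/u$, and call $g\in R$ *frequent* if $N_g\ge N_1$. For $\mu\ge N_1^2/m=36s/u^2$ we have $\tau(\mu)\le u\mu/2$.

Let $Z$ be the number of frequent genes mutated in a uniformly random patient, and let $\lambda=\mathbb EZ$. By Lemma 1, $\Pr(Z=0)\ge u$. Together with (3), this gives
$$u\lambda^2\le\operatorname{Var}Z\le\lambda+\sum_{g\ne h\text{ frequent}}\frac{N_{gh}-\mu_{gh}}m\le\lambda+\frac u2\lambda^2.$$
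So $\lambda\le2/u$. By (2), at most $\lambda m/N_0\le2k/(uL)\le k/4$ genes are frequent.

The other genes of $R$ form a set $R'$ with $|R'|>k/2$. They satisfy $N_0<N_g<N_1$. By (3) and the monotonicity of $\tau$, distinct $g,h\in R'$ satisfy
$$N_{gh}\le54s/u^2.\tag{4}$$

*Step 2: choosing sampling rates.* Put $\bar y=Ls/(10N_0)$, which is at most $1/10$ by (2). Consider nonnegative vectors $(\rho_h)_{h\in R'}$ with $\sum_h\rho_hN_h=\bar ym$. For such a vector let $y_j=\sum_h\rho_hM_{hj}$. The $y_j$ have average $\bar y$, and by (2),
$$\sum_h\rho_h\le\bar ym/N_0\le d/10.\tag{5}$$

Choose $\rho$ in this compact convex set to minimize $\sum_je^{-y_j}$. For $g\in R'$, the derivative in the direction of the feasible vector supported on $g$ is nonnegative. That is,
$$\frac{\bar ym}{N_g}\sum_{j\in\Gamma(g)}e^{-y_j}\le\sum_jy_je^{-y_j}.$$
On the other hand,
$$\bar y\sum_je^{-y_j}-\sum_jy_je^{-y_j}=\sum_j(\bar y-y_j)(e^{-y_j}-e^{-\bar y})\ge um\bar y(1-e^{-\bar y})\ge\frac{um\bar y^2}2,$$
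because every term of the middle sum is nonnegative and at least $um$ patients have $y_j=0$. Put $\Delta=u\bar y/10$. Combining the two displays, every $g\in R'$ satisfies
$$\frac1{N_g}\sum_{j\in\Gamma(g)}(1-e^{-y_j})\ge\frac1m\sum_j(1-e^{-y_j})+5\Delta.\tag{6}$$

*Step 3: a random seed.* Include each $h\in R'$ in $T$ independently with probability $1-e^{-\rho_h}\le\rho_h$. Then $\Pr(j\in\Gamma(T))=1-e^{-y_j}$. Define
$$V=\frac{|\Gamma(T)|}m,\qquad v=\mathbb EV\le\bar y,\qquad Y_g=\frac{|\Gamma(g)\cap\Gamma(T\setminus\{g\})|}{N_g}.$$
Since $\Pr(g\in T)\le\rho_g$, inequality (6) gives $\mathbb EY_g\ge v+5\Delta-\rho_g$. By (5) and (2), at most $10m/(uN_0)\le k/8$ genes have $\rho_g>\Delta$. So there is a set $R''\subseteq R'$ of at least $3k/8$ genes, each with $\mathbb EY_g\ge v+4\Delta$.

To bound the variances we use the Efron–Stein inequality [14, Theorem 3.1]: if $U$ is a function of independent variables and $U_h$ does not depend on the $h$-th variable, then $\operatorname{Var}U\le\sum_h\mathbb E(U-U_h)^2$.

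Let $U$ be the size of a union of independently selected sets, each of size at most $a$, and let $U_h$ omit the $h$-th set. Then $0\le U-U_h\le a$ and $\sum_h(U-U_h)\le U$, so $\operatorname{Var}U\le a\,\mathbb EU$.

Put $\beta=54s/(u^2N_0)$. By (4), and because $N_1/m=36s/(u^2N_1)\le\beta$, we obtain
$$\operatorname{Var}Y_g\le\beta\,\mathbb EY_g,\qquad\operatorname{Var}V\le\beta v.$$
Also $\beta\bar y/\Delta^2=54000/(u^4L)\le1/20$. Chebyshev's inequality gives $\Pr(V>v+\Delta)\le1/20$. For $g\in R''$ it gives
$$\Pr(Y_g<v+3\Delta)\le\frac{\beta\,\mathbb EY_g}{(\mathbb EY_g-v-3\Delta)^2}\le\frac{\beta(v+4\Delta)}{\Delta^2}\le\frac1{10}.$$
Here we used that $z/(z-v-3\Delta)^2$ decreases for $z>v+3\Delta$, and that $v+4\Delta\le2\bar y$.

By Markov's inequality, the probability that more than a third of the genes in $R''$ have $Y_g<v+3\Delta$ is at most $3/10$. By (5), $\Pr(|T|>d)\le1/10$. Since $1/20+3/10+1/10<1$, some $T$ has $|T|\le d$, $V\le v+\Delta$, and $Y_g\ge v+3\Delta$ for at least $k/4$ genes.

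*Step 4: these genes pass the test.* For such a gene $g$, the quantity $\mu=N_gV$ is at most $2\bar yN_g$, and
$$|\Gamma(g)\cap\Gamma(T)|-\mu\ge2\Delta N_g=u\bar yN_g/5.$$
Since $s=10\bar yN_0/L\le10\bar yN_g/L$,
$$\tau(\mu)\le\big(2\sqrt{20/L}+10/L\big)\bar yN_g\le u\bar yN_g/5.$$
Hence $g\in F_T^*$. ∎

*Proof of Theorem 3.* Fix $T$ from Lemma 4 and let $S=F_T^*$. Neither set depends on the background rows, and $w(S)\ge\gamma m/4$. Consider the following bad events.

1. Some background gene has $w(\{g\})\ge\tau(N_g)$. By Lemma 2(a), this has probability at most $ne^{-s}$.
2. Some two genes, at least one in the background, have correlated patient sets. Condition on the other gene's row and apply Lemma 2(b). The probability is at most $n^2e^{-s}/2$.
3. Some background gene has $\Gamma(g)$ correlated with $\Gamma(T)$. By Lemma 2(b), the probability is at most $ne^{-s}$.
4. Some background gene has $w(S\cup\{g\})-w(S)\ge\gamma m/k$. By Lemma 2(c) with $\theta=\gamma/4$, the probability is at most $ne^{-\gamma^2m/(4k)}\le ne^{-s}$.
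5. The conclusion of Lemma 3 fails for $A=D$. The probability is at most $n^2e^{-s}$.

As $n\ge3$, these probabilities sum to at most $n^3e^{-s}=n^{-\varepsilon}$.

Suppose none of the events occurs. Excluding the first three gives $F_T=S$. Excluding the fourth and using (G) shows that the completion of $S$ is $D$. Excluding the fifth shows that $D$ scores higher than every other set of at most $k$ genes. So SSC returns $D$. ∎

### A.5 Proof of Theorem 4

*No background gene is added.* Fix a background gene $g$, a set $S\subseteq D$, and a set $T\not\ni g$ with $|T|\le t$. Let $f$ be $x_T$ or $\sigma\bar x_Sx_T$. Conditionally on the other rows,
$$\langle(x_g-r_g)f\rangle=\big\langle x_g\,(f-\langle f\rangle)\big\rangle$$
has mean zero and is a sum of independent terms. By Lemma 1, the $j$-th term ranges over an interval of length at most $|w_j|/(\gamma m)$. The squares of these lengths sum to at most $1/(\gamma^2m)$.

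By Hoeffding's inequality, the absolute value exceeds $\eta$ with probability at most $2e^{-2\gamma^2\eta^2m}$. A union bound over $g,S,T,f$ gives failure probability at most $2^{k+2}n^{t+1}e^{-2(k+t)s}\le n^{-\varepsilon}$. Outside this event, $S\subseteq D$ throughout the run.

*The algorithm does not stop early.* Suppose it stops at $S\subsetneq D$, and put $R=D\setminus S$. No gene of $R$ passes either test. By the first test and induction on $|T|$,
$$\Big|\langle x_T\rangle-\prod_{g\in T}r_g\Big|\le t\eta\qquad(T\subseteq R,\ |T|\le t).\tag{7}$$

For $A\subseteq R$ and $y\in[0,1]^A$, define
$$I_A(y)=\sum_{T\subseteq A,\,|T|<t}(-1)^{|T|}\prod_{g\in T}y_g,\qquad J_A(y)=\sum_{T\subseteq A,\,|T|=t}\ \prod_{g\in T}y_g.$$
The two sums together have at most $K$ terms. The Bonferroni inequalities, for independent events of probabilities $y_g$, give
$$\Big|\prod_{g\in A}(1-y_g)-I_A(y)\Big|\le J_A(y).\tag{8}$$
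Let $\lambda=\ln(4/\gamma)$. If $\sum_{g\in A}r_g\le\lambda+1$, then by the choice of $t$,
$$J_A(r)\le(\lambda+1)^t/t!\le e^{-t}\le\gamma/8.\tag{9}$$

We first show that $\sum_{g\in R}r_g<\lambda$. Otherwise some $A\subseteq R$ has $\sum_{g\in A}r_g\in[\lambda,\lambda+1]$. Then (7)–(9) give
$$\langle\bar x_A\rangle\le I_A(r)+J_A(r)+Kt\eta\le e^{-\lambda}+2J_A(r)+Kt\eta<\gamma.$$
This contradicts $\langle\bar x_A\rangle\ge-\langle\sigma\bar x_D\rangle=w(D)/\sum_j|w_j|\ge\gamma$.

Now choose $g\in R$ and put $A=R\setminus\{g\}$. Let
$$\Phi=\langle(x_g-r_g)\,\sigma\,\bar x_S\,\bar x_A\rangle.$$
Write $x_g-r_g=(1-r_g)x_g-r_g(1-x_g)$. Conditions (i) and (ii) give
$$\Phi=\frac{(1-r_g)\big(w(D)-w(D\setminus\{g\})\big)+r_gw(D)}{\sum_j|w_j|}\ge\gamma\max\{1/k,r_g\}.$$

For an upper bound, replace $\bar x_A$ by $I_A(x)$. By the second test, the resulting expression is at most $K\eta$. By (8), the replacement error is at most $\langle|x_g-r_g|J_A(x)\rangle$. Since $|x_g-r_g|\le(x_g-r_g)+2r_g$, the first test, (7) and (9) bound this error by $K\eta+2r_g(\gamma/8+Kt\eta)$. Hence
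$$\Phi\le4Kt\eta+\frac{\gamma r_g}4\le\frac\gamma2\max\{1/k,r_g\},$$
a contradiction. ∎

### A.6 Proof of Theorem 5

Use the censoring pattern of Section A.3, and choose $D$ uniformly. Draw the columns of the rows of $D$ independently, from a law $P_+$ on $\{0,1\}^k$ for early patients and from a law $P_-$ for late patients. Both laws will be invariant under permutations of the coordinates.

For $\mathcal E\subseteq\{0,1\}^k$, consider the total weight of the patients whose column lies in $\mathcal E$. It has variance at most $m$, by Lemma 1, and mean
$$B\big(P_+(\mathcal E)-P_-(\mathcal E)\big).\tag{10}$$
Every quantity in (i)–(iii) and (G) has this form. Since $k$ is fixed, with probability $1-o(1)$ all of them are within $m^{2/3}$ of their means.

*A sufficient condition.* Suppose that, for each $\ell\le d$, the marginals of $P_+$ and $P_-$ on $\ell$ coordinates have $\chi^2$-divergence from Bernoulli$(p)^\ell$ at most
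$$\frac{\ell\ln n}{2m}.\tag{11}$$

The functions $\psi_\omega=\prod_{(g,j)\in\omega}(M_{gj}-p)/\sqrt{p(1-p)}$, indexed by sets $\omega$ of entries, form an orthonormal basis under $\mathbb Q$. A statistic of degree at most $d$ lies in the span of those $\psi_\omega$ for which $\omega$ meets at most $d$ rows.

Suppose $\omega$ meets exactly the rows in $T$, where $|T|=\ell\ge1$. The background rows are independent and centered, so
$$\mathbb E_{\mathbb P}\psi_\omega=\Pr(T\subseteq D)\,\mathbb E[\psi_\omega\mid T\subseteq D],\qquad\Pr(T\subseteq D)\le(k/n)^\ell.$$
For fixed $T$, Parseval's identity and the independence of the columns bound the sum of the squared conditional expectations by $(1+\ell\ln n/(2m))^m\le n^{\ell/2}$. Summing over all nonempty $\omega$ that meet at most $d$ rows,
$$\sum_\omega(\mathbb E_{\mathbb P}\psi_\omega)^2\le\sum_{\ell=1}^dn^\ell(k/n)^{2\ell}n^{\ell/2}=O(n^{-1/2}).$$
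Cauchy–Schwarz now gives the inequality in the theorem. It remains to construct $P_\pm$.

*Case (a).* Put $p=k^{-2/3}d^{-1/3}$, so that $p\ge1/k$ and $pd\le1/4$. Under both laws, with probability $1/2$ the column is drawn from Bernoulli$(2p)^k$. Otherwise it is a uniformly random unit vector under $P_+$, and the zero vector under $P_-$. By (10), every gain has mean $B/(2k)\ge m/(14k)$. So (G) holds with $\gamma=1/15$, with probability $1-o(1)$.

For $|T|=i\ge1$, the expectation of $\prod_{g\in T}(x_g-p)$ under $P_-$ is $\frac12(p^i+(-p)^i)$. Under $P_+$ there is an additional term $\frac i{2k}(-p)^{i-1}$. In both cases the absolute value is at most $1/(2k)$ for $i=1$, and at most $(1+i/2)p^i\le2^{i/2}p^i$ for $i\ge2$.

Since $p(1-p)\ge p/2$ and $4p\ell\le1$, Parseval's identity bounds the divergence on $\ell$ coordinates by
$$\frac\ell{2pk^2}+\sum_{i\ge2}\binom\ell i(4p)^i\le\frac\ell{2pk^2}+16p^2\ell^2\le17\,\ell\,d^{1/3}k^{-4/3}.$$
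By the assumption on $m$, this is at most (11).

*Case (b).* Put $p=b/k\le1/2$ and $P_-=\text{Bernoulli}(p)^k$. For $i\le b$, the probability of exactly $i$ ones under $P_-$ is
$$\pi_i=\binom kip^i(1-p)^{k-i}\ge\binom bi4^{-b}.$$
Define $\phi(x)=4^{-b}(-1)^{i+1}\binom bi/\pi_i$ if $x$ has $i\le b$ ones, and $\phi(x)=0$ otherwise. Then $|\phi|\le1$. For $|T|=a<b$,
$$\mathbb E_{P_-}[\phi\,x_T]=-4^{-b}\binom ka^{-1}\sum_{i=0}^b(-1)^i\binom bi\binom ia=0,$$
because the $b$-th finite difference of a polynomial of degree less than $b$ vanishes. Hence $P_0=(1+\phi)P_-$ is a probability law, and the orthonormal expansion of $\phi$ has no terms of degree less than $b$.

By symmetry, any $\ell$ coordinates carry a fraction $\binom\ell i/\binom ki\le(\ell/k)^i$ of the sum of the squared coefficients of degree $i$. So the divergence of $P_0$ on $\ell$ coordinates is at most $(\ell/k)^b$.

The signed measure $P_0-P_-$ has mass $-4^{-b}$ at the zero vector, mass $4^{-b}b/k$ at each unit vector, and mass zero on each event $\{x_g=1\}$. Let $P_+$ be the mixture of $P_0$ with a point mass of weight $\zeta>0$ at the all-ones vector. By (10), each $w(\{g\})$ then has mean $\zeta(1-p)B=\Omega(m)$, which gives (iii).

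Choose $\zeta$ small in terms of $k$ and $b$. Since $B\ge m/7$, (10) gives (i) and (ii) with $\gamma=4^{-b}/8$, with probability $1-o(1)$. By continuity, the divergence on $\ell$ coordinates is at most $2(\ell/k)^b\le2\ell d^{b-1}k^{-b}$. By the assumption on $m$, this is at most (11). ∎

### A.7 Proof of Proposition 1

Use the censoring pattern of Section A.3. Let all $p_g=0$, and put $a=B/(3k)$. All weights have absolute value at most one, so we can choose disjoint blocks of patients with the following total weights, each up to an error of one:

- for each $g\in D$, a block of weight $a$ in which only $g$ is mutated;
- for each $g\in D$, a block of weight $-2a$ in which exactly the genes of $D\setminus\{g\}$ are mutated;
- one block of weight $2ka$ in which all genes of $D$ are mutated.

These blocks use at most $B$ of the early weight and at most $2B/3$ of the late weight, in absolute value. There are no other mutations.

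Up to errors of $O(k)$, a set $S\subseteq D$ has score $3a$ if $|S|=1$, and score $|S|a$ if $|S|\ge2$. Recall that $a\ge m/(21k)$ and $k\ge4$. For large $m$, conditions (i)–(iv) therefore hold with $\gamma=1/22$, and $D$ is the unique optimum.

Except with probability $k(1-1/k)^{n-k}$, every color appears on a background gene. In that case, a two-color entry at a gene of $D$ prefers a background partner, with score about $3a$, to a partner in $D$, with score about $2a$. So no entry of size two is contained in $D$. Every larger entry contains a smaller entry of size at least two. By induction, $D$ is not an entry. ∎

### A.8 Proof of Theorem 6

Fix a rooted spanning tree of $D$. Delete an edge $uv$ at its root $u$, root the detached part at $v$, and repeat in both parts. Including $D$, this produces $k-1$ rooted sets $(A,u)$ with $|A|\ge2$. They do not depend on the colorings. Since $m\ge2\gamma^{-2}k^2s$, Lemma 3 applies to each of them. Its conclusion holds for all of them except with probability $(k-1)n^{-1-\varepsilon}\le n^{-\varepsilon}$.

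Suppose it does, and consider an iteration in which the genes of $D$ receive distinct colors. We claim that each rooted set $(A,u)$ is the entry at $u$ for the colors of $A$. This is clear for singletons. For larger $A$, the two parts of $A$ are entries by induction, so $A$ is one of the unions compared. Any other union has the same colors as $A$. It therefore has $|A|$ genes and meets $D$ only inside $A$, so by Lemma 3 it has a smaller score. This proves the claim.

Thus $D$ enters the table. By Lemma 3 with $A=D$, it scores higher than every other entry of every iteration.

Finally, an iteration gives the genes of $D$ distinct colors with probability $k!/k^k\ge e^{-k}$. The probability that none of the $\lceil e^k\ln(1/\delta)\rceil$ iterations does so is at most $\delta$. ∎
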